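# A Simple Proof that Simple Genetic Programming Needs Exponential Time to Evolve Parity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mambrini and Oliveto showed that the (1+1) GP, equipped with minimal function and terminal sets and the complete truth table, needs $2^{\Omega(n/\log n)}$ steps to evolve the parity of $n$ variables, except with probability $2^{-\Omega(n/\log n)}$. Their proof combines a maximum load estimate with a drift analysis of each mutation operation. This work gives a short proof consisting of one injection and one union bound. It also yields a stronger statement: the probability of finding the optimum within $t$ steps is at most $t\cdot 2^{1-n}$. It follows that the expected runtime is $2^{\Theta(n)}$. The same lower bound argument covers multiple mutations, subtree deletion and common forms of bloat control.

**Keywords:** Genetic programming · Parity · Runtime analysis

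## 1 Introduction

Genetic programming (GP) searches for a program with a prescribed behaviour by varying syntax trees and keeping those that perform well on test inputs [5]. Runtime analysis asks how many fitness evaluations this search takes. Early answers concerned problems such as ORDER and MAJORITY, where a tree is scored without being executed [4].

Mambrini and Oliveto [8] extended this line of research to Boolean functions and showed that conjunctions can be easy while parity is hard. Their main and technically most demanding result is the following.

> **Theorem ([8, Theorem 4]).** Let the (1+1) GP run on $XOR_n$ with $F=\{XOR\}$, $L=\{X_1,\dots,X_n\}$ and the complete training set. With probability greater than $1-2^{-\Omega(n/\log n)}$, its runtime exceeds $2^{\Omega(n/\log n)}$.

Their proof tracks the number of variables that are missing once repeated variables have been cancelled. The effect of a deletion or substitution on this number depends on how often each variable occurs. These multiplicities are therefore controlled by Chernoff bounds, in two ranges of the tree size. The drifts of the three mutation operations are then estimated, and the negative drift theorem [9] is applied. The survey of Lissovoi and Oliveto [7, Theorem 32] reports the same bound, and we know of no other proof of it. A recent exponential lower bound for Cartesian GP on parity, due to Dang, Kalkreuth and Opris [1], also relies on negative drift.

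In this paper we look at the distribution of each offspring instead of measuring progress from one step to the next. Until the optimum appears, selection ignores the leaf labels. The algorithm therefore follows a process whose trees have independent, uniformly distributed labels. Such a tree computes parity with probability at most $2^{1-n}$, whatever its size, and a union bound finishes the proof. No drift theorem, concentration inequality or estimate of the tree size is needed, and no result is imported from the literature.

The ingredients have clear precedents. The overall scheme is the one used for the (1+1) EA on the Needle function in Doerr's chapter [2, Sect. 5], where a union bound is applied to uniformly distributed search points. Langdon and Poli [6] observed that parity has a needle landscape, and showed that the density of solutions is exponentially small in $n$ in the limit of large trees. Independent uniform labels already appear as the hypothesis of [8, Lemma 2], where they serve to bound the multiplicities. Our contribution is to justify this distribution by an exact coupling and to pair it with a density bound valid for every tree size, which makes the drift analysis unnecessary.

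Section 2 defines the algorithms and the problem. Section 3.1 contains the complete proof. Section 3.2 derives two consequences, and Sect. 4 closes with open questions.

## 2 Preliminaries

We work in the setting of [8], with function set $F=\{XOR\}$ and terminal set $L=\{X_1,\dots,X_n\}$. A *tree* is either empty or an ordered binary tree in which every internal node computes the XOR of its two children and every leaf has a label from $L$. Erasing the leaf labels gives the *shape* of the tree.

**Algorithm 1.** (1+1) GP
```
1: X := the empty tree
2: for t = 1, 2, ... do
3:     X' := HVL-Prime(X)
4:     if f(X') ≤ f(X) then X := X'
```

The (1+1) GP\* uses the strict test $f(X')<f(X)$ in line 4.

**Algorithm 2.** HVL-Prime (all choices are uniform)
```
Pick one of the following three actions.
INS: pick a node v, a side (left or right) and a terminal z.
     Put a new XOR node in the place of v. Its child on the
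     chosen side is a new leaf z, and its other child is v.
DEL: pick a leaf, remove it, and replace its parent by its sibling.
SUB: pick a leaf and a terminal z, and relabel the leaf with z.
```

On the empty tree, INS creates a single leaf with a uniform label, while DEL and SUB do nothing. Deleting the only leaf of a tree gives the empty tree. (The proofs are the same if such a deletion does nothing.)

In the problem $XOR_n$ with the complete training set, the fitness $f(X)$ of a non-empty tree is the number of inputs in $\{0,1\}^n$ on which it disagrees with $X_1\oplus\dots\oplus X_n$. The empty tree has fitness $2^n+1$. A tree is *optimal* if its fitness is $0$. Each step evaluates one offspring, and the *runtime* $T\in\{1,2,\dots\}\cup\{\infty\}$ is the first step whose offspring is optimal.

## 3 Analysis for Complete Training Sets

In this section we first prove the lower bound and then examine its tightness and scope.

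### 3.1 Analysis for $XOR_n$

Proposition 1 describes the fitness landscape, and Theorem 1 disposes of strict selection. Both are known [8, Proposition 2 and Theorem 3], and we prove them for completeness. The main result is Theorem 2.

**Proposition 1.** *A non-empty tree has fitness $0$ if every variable occurs in it an odd number of times, and fitness $2^{n-1}$ otherwise.*

*Proof.* Let $S$ be the set of variables occurring an even number of times, possibly zero. The tree computes the XOR of the variables outside $S$, so it errs exactly when the XOR of the variables in $S$ is $1$. If $S=\emptyset$, this never happens. Otherwise, flipping a fixed variable of $S$ pairs the wrong inputs with the correct ones. □

**Theorem 1.** *For $n\ge3$, the (1+1) GP\* never solves $XOR_n$ with the complete training set.*

*Proof.* The first accepted tree is a single leaf, of fitness $2^{n-1}$. Its offspring have at most two leaves, so by Proposition 1 none of them is strictly better. □

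For the (1+1) GP we need one counting fact. It is an elementary property of random words, for which we claim no novelty. The proof uses the standard device of a parity-reversing involution.

**Lemma 1.** *For every $m\ge0$, the probability that a uniformly random word in $L^m$ contains every variable an odd number of times is at most $2^{1-n}$.*

*Proof.* Let $W_k$ be the set of words in which each of $X_1,\dots,X_k$ occurs an odd number of times, so that $L^m=W_0\supseteq W_1\supseteq\dots\supseteq W_n$.

Fix $1\le k<n$. A word in $W_k$ contains $X_k$, so it has a leftmost letter belonging to $\{X_k,X_n\}$. Change this letter into the other member of the pair. Repeating the operation restores the word, so the map is injective. It makes the number of occurrences of $X_k$ even and does not touch $X_1,\dots,X_{k-1}$. Hence it sends $W_k$ into $W_{k-1}\setminus W_k$, which gives $|W_k|\le|W_{k-1}|/2$. Therefore $|W_n|\le|W_{n-1}|\le2^{1-n}|W_0|$. □

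**Theorem 2.** *For all integers $n\ge1$ and $t\ge0$, the runtime of the (1+1) GP on $XOR_n$ with the complete training set satisfies*

$$P(T\le t)\le t\cdot2^{1-n}.$$

*In particular, $T>2^{n/2}$ with probability at least $1-2^{1-n/2}$.*

*Proof.* Define a second fitness function $g$, equal to $2^n+1$ on the empty tree and to $2^{n-1}$ on every other tree. Let $Y_1,Y_2,\dots$ be the offspring generated when the algorithm runs forever on $g$. By Proposition 1, $f$ and $g$ agree on all non-optimal trees. If the runs on $f$ and $g$ use the same random choices, they therefore generate the same offspring up to and including the first optimal one. Thus $T$ is the first $j$ with $f(Y_j)=0$.

Consider the run on $g$. Draw independent uniform terminals $Z_1,Z_2,\dots$ in advance, and let the $i$-th mutation use $Z_i$ if it needs a terminal. Call all other choices (actions, node positions and sides) *structural*. These choices are made without reading any label, and selection does not read labels either, because $g$ depends only on the shape. Hence the sequence of structural choices is independent of $(Z_i)_{i\ge1}$.

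Now condition on the structural choices of the first $j$ steps. This fixes the shape of $Y_j$ and, for each of its leaves, the index $i$ of the terminal $Z_i$ that the leaf carries. Different leaves have different indices, since a mutation writes at most one label and never duplicates a leaf. So the labels of $Y_j$, read from left to right, form a uniformly random word of fixed length. By Proposition 1 and Lemma 1, the conditional probability that $f(Y_j)=0$ is at most $2^{1-n}$. Averaging over the structural choices and taking a union bound gives

$$P(T\le t)\le\sum_{j=1}^{t}P\big(f(Y_j)=0\big)\le t\cdot2^{1-n}.$$

The last statement follows with $t=\lfloor2^{n/2}\rfloor$. □

Since $n/2-1=\omega(n/\log n)$, Theorem 2 implies [8, Theorem 4] and improves both its time bound and its failure probability. Note that the proof never conditions on the optimum not having been found, which could bias the labels. This is why we use the run on $g$, which simply continues past any optimal tree.

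### 3.2 Analysis for the Expected Runtime and for Variants

Corollary 1 shows that the linear exponent in Theorem 2 has the right order. Corollary 2 shows that the lower bound also holds for several variants studied in the literature [3,4,7]. The case of multiple mutations on parity is also discussed in [7, Sect. 5.2].

**Corollary 1.** *The expected runtime of the (1+1) GP on $XOR_n$ with the complete training set satisfies $2^{n-2}<E[T]\le n(3e)^n$.*

*Proof.* With $K=2^{n-1}$, Theorem 2 gives

$$E[T]=\sum_{t\ge0}P(T>t)\ge\sum_{t=0}^{K-1}\Big(1-\frac tK\Big)=\frac{K+1}{2}.$$

For the upper bound, suppose that $d\ge1$ variables occur an even number of times in the current tree. With probability $d/(3n)$, the next step inserts one of them. This offspring is accepted by Proposition 1, and $d$ decreases by one. From any non-optimal tree, the optimum is thus reached within $n$ steps with probability at least

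$$\prod_{i=1}^{d}\frac{i}{3n}\ge\frac{n!}{(3n)^n}\ge(3e)^{-n}.$$

The expected number of phases of $n$ steps is therefore at most $(3e)^n$. □

**Corollary 2.** *The bound $P(T\le t)\le t\cdot2^{1-n}$ holds for both the (1+1) GP and the (1+1) GP\* under any combination of the following changes:*

1. *each offspring is produced by $k$ applications of HVL-Prime, where $k$ is drawn independently from a fixed distribution, such as $1+\mathrm{Poisson}(1)$;*
2. *DEL removes the whole subtree rooted at a uniformly chosen node;*
3. *offspring exceeding a fixed size or depth limit are rejected;*
4. *ties in fitness are broken in favour of the smaller tree.*

*Proof.* Count the values of $k$ among the structural choices, and let $Z_i$ belong to the $i$-th application of HVL-Prime. The runs on $f$ and $g$ still generate the same offspring up to and including the first optimal one. In the run on $g$, the structural choices and the selection still read no labels. Each application still writes at most one label and duplicates no leaf. These are the only properties of the algorithm used in the proof of Theorem 2. □

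## 4 Conclusions

We have reduced the hardness of parity for the (1+1) GP to two observations. The algorithm follows a process with uniformly random leaf labels until it succeeds, and at most a $2^{1-n}$ fraction of the labellings of any shape are optimal. This replaces the drift analysis of [8], removes the factor $\log n$ from both exponents, and determines the expected runtime up to a constant factor in the exponent.

One question left open here is whether the expected runtime is $\Theta(2^n)$. Another is how far the method extends to incomplete training sets, where selection depends on the labels, and to crossover, which can duplicate leaves.
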